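# Learning Exactly Truthful Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn an auction from samples is to round the bidders' values, estimate their distribution, and optimize against the estimate. With $n$ bidders and $m$ items, $(nm/\epsilon)^{O(m)}$ samples bring the revenue within $\epsilon$ of optimal. However, the resulting auction is only approximately truthful. With one bidder this is easily repaired: discount the prices slightly and let her choose from the menu. With several bidders the choices may collide, and it has been open whether any number of samples suffices to learn a nearly optimal auction in which honest bidding is exactly a dominant strategy.

In this paper, we show that such auctions are learnable and that their sample complexity is *doubly exponential*. For independent bidders with arbitrary distributions on $[0,1]^m$, we give a learner that uses $2^{2^{\mathrm{poly}(n,m,1/\epsilon)}}$ samples. Conversely, $2^{2^{m^{\Omega(1)}}}$ samples are necessary for three additive bidders and $\epsilon=1/m$. Both results come from determining how small an incentive violation must be before it can be removed at little cost in revenue.

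## 1 Introduction

A dominant-strategy auction lets each bidder act without beliefs about her rivals. This is especially useful when the auction is learned from data, since the bidders need not trust the data. Yet the known algorithms for learning nearly optimal multi-item auctions provide this guarantee only approximately.

To see the difficulty, suppose that an auction gives item $a$ to one bidder and item $b$ to another, and that the first bidder slightly prefers $b$ at the posted prices. If she is allowed to switch, the second bidder must switch at exactly the same bids. Arranging this changes the second bidder's menu, which can force further changes for the first. We show that these corrections can be kept under control, but that each can square the precision required by the previous one.

Our results are as follows.

- In Section 3, we separate exact from approximate truthfulness. Allowing a doubly exponentially small incentive violation can raise the optimal revenue by an inverse polynomial amount. We deduce a doubly exponential lower bound on the sample complexity.
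- In Section 4, we show that a doubly exponentially small violation can always be removed at small cost. This gives a learner for all distributions, with no assumption of smoothness, regularity or independence across items.

**Related Work.** The sample complexity of single-item auctions is well understood [CR14, GHZ19]. For several items, one can learn the best auction in various simple truthful classes [MR16, CD17, BSV18], which need not be nearly optimal.

The closest work is that of Gonczarowski and Weinberg [GW21], who learn nearly optimal auctions for independent items from polynomially many samples. Their auctions are exactly truthful for one bidder or one parameter, and approximately truthful otherwise. They pose the Bayesian version of the exactness question as an open problem. Brustle, Cai and Daskalakis [BCD20] extend approximate guarantees to graphical models. For arbitrarily correlated items, $2^{\Omega(m)}$ samples are necessary even for one bidder [DHN14]. For exact dominant strategies and general distributions, we know of no stronger published lower bound, and of no finite upper bound even for two bidders and two items.

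Approximately *Bayesian* incentive compatible auctions can be repaired at a cost polynomial in the violation [RW15, COVZ21]. Theorem 3.1 rules out an analogue for dominant strategies. Neural methods produce approximately truthful auctions [DFN+19], exactly truthful auctions without a general optimality guarantee [WJP24], and revenue certificates for particular distributions [JPW26].

Our upper bound uses resampling on randomly shifted grids [BCD20], strictly truthful perturbations [FKKV13], a variational argument in the style of [BR65], and approachability [Bla56]. Our lower bound uses polynomial fingerprinting and screening by damaged goods [DM96].

## 2 Formal Setting: Learning Truthful Auctions

Bidder $i\in[n]$ has a type $t_i\in[0,1]^m$ drawn from $D_i$. Bidders are independent, but the coordinates of one type may be correlated. Write $D=\prod_iD_i$.

The feasible expected allocations form a compact, convex, downward-closed set $P\subseteq[0,1]^{nm}$ that contains every standard basis vector. In the *additive* setting, $P=\{x\ge0:\sum_ix_{ij}\le1\text{ for all }j\}$.

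An *auction* $(x,p)$ maps bids $t$ to an allocation $x(t)\in P$ and payments $0\le p_i(t)\le t_i\cdot x_i(t)$. The upper bound on payments is individual rationality (IR). The auction is *$\delta$-truthful* if, for all $i$, $t$ and $a$,
$$t_i\cdot x_i(t)-p_i(t)\ \ge\ t_i\cdot x_i(a,t_{-i})-p_i(a,t_{-i})-\delta .$$
It is *truthful* if this holds with $\delta=0$. We write $\mathrm{Rev}(\mathcal M,D)$ for the expected total payment, and $\mathrm{OPT}(D)$ for its supremum over truthful auctions.

**Definition 2.1 (Sample complexity).** $N(n,m,\epsilon)$ is the least $N$ for which some learner maps $N$ independent profiles from $D$ to a truthful auction $\mathcal M$, with $\mathbb E\,\mathrm{Rev}(\mathcal M,D)\ge\mathrm{OPT}(D)-\epsilon$ for every $D$.

**Remark 2.2.** A truthful auction on a product of finite type sets extends to all bids. If all of a bidder's rivals bid in their sets, she chooses from her original menu or opts out, and original types keep their original options. Otherwise she gets nothing. The extension is feasible because $P$ is downward closed.

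We also call a map $x$ on the types of one bidder *truthful* if some prices $p$ make honest reporting optimal. In that case $U(v)=\sup_t(v\cdot x(t)-p(t))$ is convex, and $x(t)$ is a subgradient of $U$ at $t$. Truthfulness is preserved by adding maps and by translating the type set. It implies *monotonicity*: $(x(t')-x(t))\cdot(t'-t)\ge0$. Thus, if $x$ has entries in $[0,1]$ and $\rho>0$,
$$t'-t=\rho e_j+v\quad\Longrightarrow\quad x_j(t')\ge x_j(t)-\|v\|_1/\rho.\tag{1}$$

## 3 Separating Exact from Approximate Truthfulness

It is convenient to work with values net of a cost. A *net instance* has two additive bidders with item values in $[-2,10]$. Its mechanisms must be IR, but their payments may have either sign.

**Theorem 3.1.** For every large $K$ there are a net instance with $M\le K^{O(1)}$ items, a finitely supported distribution $D=D_1\times D_2$, and a number $V$ such that:

(a) every truthful mechanism has revenue at most $V$;

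(b) for $\delta=2^{-1.05^K}$, some $\delta$-truthful mechanism on the support of $D$ has nonnegative payments and revenue at least $V+M^{-30}$.

*Proof.* See Appendices A and B. ∎

In the construction, types carry labels, and near-optimality forces a certain allocation whenever the two bidders' labels agree. Each of $K$ rounds raises both the number of labels and the inverse distance between the labelled types to a fixed power. Two effects make this possible. Long labels can be compared by averaging comparisons of short hashes, and a convex function of bounded slope cannot bend much at many collinear points. After the last round, two incompatible requirements lie doubly exponentially close together. Only an approximately truthful mechanism can meet both.

**Theorem 3.2.** There is $c>0$ such that, in the additive setting, $N(3,m,1/m)\ge2^{2^{m^c}}$ for all large $m$.

*Proof.* Take the instance of Theorem 3.1. Put $\Delta=M^{-30}$, $\beta=\Delta/8$ and $H=\lfloor\sqrt{\beta/(2\delta)}\rfloor$. Add a *tag* item for each bidder, worthless to the other bidder. Draw $\tau_{i,1},\dots,\tau_{i,H}$ independently from $D_i$. Under $D_i^\tau$, an index $a\in[H]$ is uniform, the original items have values $\tau_{i,a}$, and the tag item has value $\beta a/H$.

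Run the mechanism from (b), and also give the tag item with probability $a/H$ for a payment of $\beta a^2/(2H^2)$. A false index loses at least $\beta/(2H^2)\ge\delta$ on the tag item, so the combined mechanism is truthful on the support. Hence $\mathbb E_\tau\mathrm{OPT}(D^\tau)\ge V+\Delta$.

Now condition on a learner's $N$ samples and its output. With probability at least $1-2N/H$, both indices of a fresh profile are unseen. Given two such indices, the values of the original items have distribution $D$. Fixing the tags and subtracting their allocated value from the payments gives a truthful mechanism for $D$. So the conditional revenue is at most $V+2\beta$. In all cases the revenue is at most $20M$. The learner's expected revenue is therefore at most $V+2\beta+40MN/H$. If $N\le\Delta H/(160M)$, it falls short of the optimum by at least $\Delta/2$ for some $\tau$.

To obtain an ordinary instance, add $2$ to every value and introduce a third bidder who always values every item at $2$. Subtracting $2\|x_i\|_1$ from the payments of bidders $i=1,2$ turns a truthful auction into a truthful net mechanism. By IR of the third bidder, the total revenue is at most the net revenue plus twice the number of items. Selling her all leftover items attains this bound, and Remark 2.2 extends the resulting auction to all bids. Dividing by $12$ puts all values in $[0,1]$ and leaves a shortfall of $\Delta/24$.

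Given $m$, choose $K=m^{\Omega(1)}$ with $24M^{30}<m$, and pad the instance with worthless items. ∎

## 4 Learning Truthful Auctions for Arbitrary Distributions

In this section $P$ is arbitrary and $\|\cdot\|$ is the Euclidean norm. We smooth a given auction at many scales and replace each smoothed version by a truthful allocation rule. An individual replacement may be far from feasible. We choose the replacements so that their errors nearly cancel at *every* profile, and then scale the average down slightly.

### 4.1 Warm-up: Smoothing an Auction

**Lemma 4.1.** Let $\mathcal M$ be $\delta$-truthful, let $q=\prod_iq_i$, and let $\sigma>0$. There is a rule $(z,\pi)$ with allocations in $P$ and the same revenue as $\mathcal M$ on $q$, such that:

1. it is $(\delta+m\sigma)$-truthful, and honest utilities are at least $-m\sigma$;
2. with respect to the $\ell_1$ norm on profiles, each entry of $z$ is $(1/\sigma)$-Lipschitz, each $\pi_i$ is $(m/\sigma)$-Lipschitz.

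*Proof.* For each bidder independently, take a uniformly shifted grid of side $\sigma$. Replace her bid by a draw from $q_i$ conditioned on its cell. If the cell has no mass, use its least point in $[0,1]^m$. Let $(z,\pi)$ be the expected outcome of $\mathcal M$ on the replaced bids.

The replacement preserves $q_i$, and hence the revenue. It moves each coordinate by at most $\sigma$, which gives (1). Two bids $a,a'$ fall in different cells with probability at most $\|a-a'\|_1/\sigma$, which gives (2). ∎

### 4.2 Removing the Incentive Violation

The next lemma makes a one-bidder rule truthful while controlling its error in a prescribed direction $E(t)$.

**Lemma 4.2.** Let $\beta\in(0,1)$, $\Lambda\ge1$ and $\lambda=\beta/(m\Lambda^2)$. Let $z:[0,1]^m\to[0,1]^m$ and a bounded function $u$ satisfy
$$u(a)\ge u(t)+z(t)\cdot(a-t)-\lambda\quad\text{for all }a,t.$$
Put $g(t)=(1-\beta)z(t)+\beta t$ and $f(t)=(1-\beta)u(t)+\beta\|t\|^2/2$. Let $E:[0,1]^m\to\mathbb R^m$ be $\Lambda$-Lipschitz with $\|E\|\le\Lambda$. Then there is a truthful, $(m/\lambda)$-Lipschitz map $x:[0,1]^m\to[0,1]^m$, with utility function $U$, such that for all $t$,
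$$E(t)\cdot(x(t)-g(t))\le2\qquad\text{and}\qquad|U(t)-f(t)|\le3\beta .$$

*Proof.* Offer each $y\in[0,1]^m$ at the price
$$c(y)=\sup_{a\in[0,1]^m}\{a\cdot y-f(a)+\lambda E(a)\cdot y\}+\frac{\lambda}{2m}\|y\|^2 .$$
Let $x(t)$ be the best response of type $t$, and $U(t)$ her utility. The price is $(\lambda/m)$-strongly convex, so $x$ is $(m/\lambda)$-Lipschitz. Taking $a=t$ in the supremum gives
$$U(t)\le f(t)-\lambda E(t)\cdot x(t).\tag{2}$$

For the other direction, the hypothesis implies
$$f(a)\ge f(t)+g(t)\cdot(a-t)+\tfrac\beta2\|a-t\|^2-\lambda .$$
Also $\sup_{r\ge0}(\lambda\Lambda\sqrt m\,r-\beta r^2/2)=\lambda/2$. Hence $c(g(t))\le t\cdot g(t)-f(t)+\lambda E(t)\cdot g(t)+2\lambda$. Since type $t$ may buy $g(t)$,
$$U(t)\ge f(t)-\lambda E(t)\cdot g(t)-2\lambda.\tag{3}$$
Comparing (2) and (3) proves the first claim. The second follows from the same two inequalities, because $\lambda\le\lambda\Lambda\sqrt m\le\beta$. ∎

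Let $W(D,q)$ be the sum over bidders of the Wasserstein distance between $D_i$ and $q_i$, with $\ell_1$ cost.

**Theorem 4.3.** For every $\epsilon\in(0,1)$ there is $\delta=2^{-2^{O(n^4m^4/\epsilon^2)}}$ with the following property. From any $\delta$-truthful auction $\mathcal M$ and any $q=\prod_iq_i$, one can construct a truthful auction $\mathcal M'$ such that, for every $D$,
$$\mathrm{Rev}(\mathcal M',D)\ge\mathrm{Rev}(\mathcal M,q)-\epsilon-\frac{nm}{\delta}W(D,q).$$

*Proof.* Set $\beta=\epsilon/(16n^2m^2)$ and $R=\lceil\beta^{-2}\rceil$, and define
$$\Lambda_1=\frac{6m^3}\beta,\quad\Lambda_{k+1}=\Lambda_k^3,\quad\lambda_k=\frac\beta{m\Lambda_k^2},\quad\sigma_k=\frac{\lambda_k}{2m},\quad\delta=\frac1{\Lambda_{R+1}}.$$
For $k\le R$ we have $\delta\le\sigma_k$. So the rule $(z^k,\pi^k)$ given by Lemma 4.1 at scale $\sigma_k$ is $\lambda_k$-truthful.

*Cancelling the errors.* Fix $i$ and $t_{-i}$, and regard everything as a function of $t_i$. Put $S_0=0$. For $k=1,\dots,R$, apply Lemma 4.2 with
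$$z=z_i^k,\qquad u=u^k:=t_i\cdot z_i^k-\pi_i^k,\qquad E=S_{k-1},\qquad\Lambda=\Lambda_k.$$
Call the resulting functions $g^k,f^k,x^k,U^k$, and set $S_k=S_{k-1}+x^k-g^k$. The next application is legitimate, since $\|S_k\|\le\Lambda_k+\sqrt m\le\Lambda_{k+1}$ and
$$\mathrm{Lip}(S_k)\le\Lambda_k+\frac m{\lambda_k}+\frac m{\sigma_k}+1\le\frac{5m^3\Lambda_k^2}\beta\le\Lambda_{k+1}.$$
By induction, all these functions are also continuous in $t_{-i}$.

At every point, Lemma 4.2 gives $\|S_k\|^2\le\|S_{k-1}\|^2+4+m$. Let bars denote averages over $k$, and write $\bar x_i$ for the average of the $x^k$. Then at every profile,
$$\|\bar x_i-\bar z_i\|_1\le\sqrt{m(m+4)/R}+\beta m\le4\beta m.\tag{4}$$

*Payments.* Charge $\bar p_i=t_i\cdot\bar x_i-(\bar U(t_i)-\bar U(0))$. The function $\bar U$ is convex and nondecreasing, with gradient $\bar x_i$. So this rule is truthful and IR, and its payments are nonnegative. Since $u^k\ge-m\sigma_k\ge-\beta/2$,
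$$U^k(t_i)-U^k(0)\le f^k(t_i)-f^k(0)+6\beta\le u^k(t_i)+8\beta m.$$
With (4), this gives $\bar p_i\ge\bar\pi_i-12\beta m$ at every profile.

*Feasibility.* Put $\gamma=4\beta nm$. By (4), $\bar x\le\bar z+v$ for some $v\ge0$ with $\|v\|_1\le\gamma$. The vector $(\bar z+v)/(1+\gamma)$ is a convex combination of $\bar z$, basis vectors and zero, so it lies in $P$. Hence $\mathcal M'=(\bar x,\bar p)/(1+\gamma)$ is a truthful auction.

*Revenue.* At every profile, the total payment of $\mathcal M'$ is at least $\sum_i\bar\pi_i-12\beta nm-\gamma nm\ge\sum_i\bar\pi_i-\epsilon$. The function $\sum_i\bar\pi_i$ is $(nm/\delta)$-Lipschitz, and its mean under $q$ is $\mathrm{Rev}(\mathcal M,q)$. The bound follows. ∎

### 4.3 Sample Complexity

**Theorem 4.4.** For every feasible set $P$ and every $\epsilon\in(0,1)$, we have $N(n,m,\epsilon)\le2^{2^{O(n^4m^4/\epsilon^2)}}$.

*Proof.* Let $q_i$ be the empirical distribution of bidder $i$. The learner finds an optimal truthful auction for $q$ by linear programming, extends it by Remark 2.2, and applies Theorem 4.3.

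That theorem, with $D$ and $q$ exchanged, also gives $\mathrm{OPT}(q)\ge\mathrm{OPT}(D)-\epsilon-nmW(D,q)/\delta$. So the learner earns at least $\mathrm{OPT}(D)-2\epsilon-2nmW(D,q)/\delta$.

Divide the cube into $G^m$ equal cells. The empirical cell probabilities have expected total variation error at most $\sqrt{G^m/N}$. Therefore $\mathbb E\,W(D,q)\le nm(1/G+\sqrt{G^m/N})$. Taking $G=\lceil4n^2m^2/(\epsilon\delta)\rceil$ and $N=G^{m+2}$ bounds the expected loss by $3\epsilon$. Rescale $\epsilon$. ∎

## 5 Discussion

Nearly optimal dominant-strategy auctions can be learned for all bounded value distributions, and exact truthfulness costs one more exponential than approximate truthfulness. Our bounds agree on the doubly exponential form, but not on the polynomial at the top, which we have not tried to optimize. The lower bound uses a growing number of correlated items. It remains open whether two exponentials are needed for independent items or for a fixed number of items.

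## A Missing Proofs from Section 3: A Fragile Decision Problem

We first set revenue aside. Two bidders share a decision vector $x$ with entries in $[0,1]$, which bidder $i$ values at $t_i\cdot x$. We construct type sets on which certain requirements can be met truthfully, and a tiny perturbation of them on which the requirements cannot be met even approximately. Appendix B enforces the requirements through revenue.

Throughout, $K$ is large, $O(\cdot)$ hides absolute constants, and
$$L=K^2,\quad Q=K^{20},\quad\eta=K^{-2},\quad J=2K+1,\quad b_1=Q^{10},\quad b_{k+1}=\lfloor b_k^{1.1}\rfloor.$$
Type sets are indexed families, so two types may be equal as vectors. We write $e(j)$ for the basis vector of coordinate $j$.

### A.1 The Requirements

Let $\Gamma_0$ be a set of labels, $Qb_1^6$ of each sign $s\in\{+,-\}$. The decision has the following $K^{O(1)}$ coordinates.

- Two *base blocks* $(i,0,\lambda)$ and $(i,1,\lambda)$ of bidder $i$, and *copies* $c_{i,\lambda}$, for $\lambda\in\Gamma_0$.
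- *Wires* $o^k_s$ for $0\le k\le K$, and $z^k_{s,h}$ for $1\le k\le K$ and $h\in[L]$.
- A constant number of *position coordinates* for each bidder and round, introduced below.

Identifying a copy or wire with its entry of $x$, we require
$$\begin{gathered}
x_{(i,1,\lambda)}\ge1,\qquad c_{i,\lambda}\ge x_{(i,0,\lambda)},\qquad o^0_s\ge c_{1,\lambda}+c_{2,\lambda}-1\ \ (\lambda\text{ of sign }s),\\
z^k_{s,h}\ge o^{k-1}_s,\qquad o^k_s\ge\frac1L\Big(\sum_hz^k_{s,h}-6\Big),\qquad o^K_++o^K_-\le1.
\end{gathered}\tag{5}$$

**Definition A.1.** A *valid rule* on $S_1\times S_2$ consists of decisions $x^1(t),x^2(t)$ for each profile, and $\tilde x^i(t_i)$ for each type, such that:

- **(V1)** $x^i(\cdot,t_{-i})$ and $\tilde x^i$ are truthful;
- **(V2)** $\|x^1-x^2\|_\infty\le\eta$, and both satisfy (5) up to an additive $\eta$;
- **(V3)** $\tilde x^i_{(i,0,\lambda)}\ge1-\eta$ and $|\tilde x^i_{(i,1,\lambda)}(t_i)-x^i_{(i,0,\lambda)}(t)|\le\eta$ everywhere;
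- **(V4)** $\tilde x^i_{(i,1,\lambda)}(t_i)\ge1-\eta$ whenever coordinate $(i,1,\lambda)$ of $t_i$ equals $2^J$.

Validity is preserved by restricting the type sets, and by translating them in non-base coordinates.

### A.2 Implementing a Wire

Call a function $v$ of a bidder's type *$\rho$-elicitable* if there are affine functions $\varphi_a$ of her position coordinates, with slopes at most $K^{-4}$ in absolute value, such that $\varphi_{v(t)}(t)\ge\varphi_a(t)+\rho$ whenever $a\ne v(t)$. A tuple of such functions on disjoint coordinates is $\rho$-elicitable, by summing. We use three examples.

- **Flags.** A coordinate $f\in\{0,S\}$ is $\rho$-elicitable if $S\ge2K^4\rho$. Take $\varphi_0=0$ and $\varphi_S=\rho(2f/S-1)$.
- **Hashes.** Put $\pi_h(y)=\sum_{l=1}^7h^{l-1}y_l$ for $y\in\mathbb Z^7$ and $h\in[L]$. Distinct vectors agree on at most six of these hashes. Suppose seven position coordinates hold $Q\rho y$. For fixed $y'$ and $h$, the sign of $d=\pi_h(y)-\pi_h(y')$ is $\rho$-elicitable. Take $\varphi_a=\rho(2ad-|a|)$ for $a\in\{-1,0,1\}$.
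- **Codes.** Consider a set of at most $b^{50}$ symbols, including $\bot$. Put $g=\lceil b^{1/8}\rceil$ and $w=2K^4\rho g$. A *$\rho$-code* is an injection $C$ into $w\{0,\dots,g-1\}^{400}$ with $C(\bot)=0$. It satisfies $\|C(a)\|_1\le Q\rho b^{1/4}$. The coded symbol is $\rho$-elicitable. Take $\varphi_a(t)=\rho(2t\cdot C(a)-\|C(a)\|_2^2)/w^2$.

**Lemma A.2.** Suppose every type's value for wire $j$ is either $-\rho$ or $0$. Let $v$ be $\rho$-elicitable, and designate some of its values as *on*. Let $z(t)\in\{0,1\}$ satisfy:

- $z(t)=1$ if $t_j=0$ and $v(t)$ is on;
- $z(t)=0$ if $t_j=-\rho$ and $v(t)$ is not on.

Then $t\mapsto z(t)e(j)+\nabla\varphi_{v(t)}$ is truthful.

*Proof.* Offer options $(a,z)$ with utility $\varphi_a(t)+z\,(t_j+\rho\mathbf 1[a\text{ is on}])$. A false $a$ loses at least $\rho$ in the first term, and the second term is at most $\rho$. Given the true $a$, the choice $z(t)$ is optimal and makes the second term nonnegative. ∎

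### A.3 The Types

After round $k$ we will have type sets $T^k_i$ and a label set $\Gamma_k$ with at least $Qb_{k+1}^6$ labels of each sign. Each type either carries a flag or has a label in $\Gamma_k\cup\{\bot\}$. Let $T_i^k[\lambda]$ consist of the flagged types and the types labelled $\lambda$.

There will also be unflagged *terminals* $\tau^k_i(\omega,\lambda)$, labelled $\lambda$, for $\omega$ in a finite set $\Omega_i^k$ and $\lambda\in\Gamma_k\cup\{\bot\}$. The *radius* of bidder $i$ is $\max_{\omega,\lambda}\|\tau_i^k(\omega,\lambda)-\tau_i^k(\omega,\bot)\|_1$.

**Round 0.** Bidder $i$ has the type $0$, labelled $\bot$. She also has the types
$$q_i(j,\lambda)=2^je(i,\,j\bmod2,\,\lambda),\qquad-J\le j\le J,$$
each labelled $\lambda$. The set $\Omega^0_i$ is a singleton, and the terminals are $0$ and the types $q_i(-J,\lambda)$. Both radii equal $2^{-J}\le b_1^{-10}$.

**Round $k\ge1$.** Let $(A,B)=(1,2)$ if $k$ is odd, and $(2,1)$ otherwise. Write $b=b_k$ and $\tau=\tau^{k-1}$. We maintain that the round starts with radius at most $b^{-8}$ for $A$ and at most $b^{-10}$ for $B$.

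Set $\Gamma_k=\{1,\dots,b-1\}^7$, with the sign of $u$ given by the parity of $u_1$. An *index* is a vector $y=b\alpha+u$, where $\alpha\in\{0,\dots,b^5-1\}^7$ and $u\in\Gamma_k$. Its sign is that of $u$.

There are at most $Qb^6$ pairs $(h,\pi_h(y))$. So we can choose $\lambda_h(y)\in\Gamma_{k-1}$, of the same sign as $y$, that injectively encodes this pair together with the sign. Put
$$\rho_A=Qb^{-8},\quad r=Q\rho_A,\quad\rho'_A=Q^3b^{-12},\qquad\rho_B=Qb^{-10},\quad\rho'_B=Q^3b^{-9.75}.$$

Bidder $A$ gets fresh position coordinates for a grid vector $ry$, for two flags $f_+,f_-$, and for a $\rho'_A$-code $C_A$ of the new labels. Bidder $B$ gets fresh position coordinates for a $\rho_B$-code $C$ of the indices and a $\rho'_B$-code $C_B$ of the new labels. The new types are
$$\begin{aligned}
\mathrm{low}_A(t,y,h)&=t+ry+b^{-8}e(f_s)-\rho_Ae(z^k_{s,h}),\\
\mathrm{mid}_A(\omega,y)&=\tau_A(\omega,\bot)+ry+C_A(u)-\rho'_Ae(o^k_s),\\
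\mathrm{top}_A(\omega,\alpha,u')&=\tau_A(\omega,\bot)+rb\alpha+C_A(u'),\\[4pt]
\mathrm{low}_B(t,y,h)&=t+C(y)+C_B(u)-\rho'_Be(o^k_s)-\rho_Be(z^k_{s,h}),\\
\mathrm{mid}_B(\omega,y)&=\tau_B(\omega,\bot)+C(y)+C_B(u)-\rho'_Be(o^k_s),\\
\mathrm{top}_B(\omega,u')&=\tau_B(\omega,\bot)+C_B(u').
\end{aligned}$$
Here $y=b\alpha+u$ has sign $s$, the type $t$ ranges over that bidder's $T^{k-1}[\lambda_h(y)]$, and $u'\in\Gamma_k\cup\{\bot\}$. The first summand of a type is its *parent*.

Flags are inherited from parents, and every low type of $A$ acquires a flag of round $k$ and sign $s$. Unflagged types have label $u$ or $u'$. The top types are the new terminals, so that $\Omega_A^k$ consists of the pairs $(\omega,\alpha)$ and $\Omega_B^k=\Omega_B^{k-1}$.

The bound on codes gives
$$\|C_A\|_1\le Q^4b^{-11.75}\le b^{-11},\qquad\|C\|_1\le\rho'_B/Q,\qquad\|C_B\|_1\le Q^4b^{-9.5}\le b^{-9}.$$
Since $b^{-11}\le b_{k+1}^{-10}$ and $b^{-9}\le b_{k+1}^{-8}$, the radius conditions hold for the next round, in which the roles are exchanged. Each sign has at least $(b-1)^7/3\ge Qb_{k+1}^6$ labels. Finally, every new type is within $\ell_1$ distance $1/b$ of its parent.

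**The perturbation.** Put $\rho_*=Qb_{K+1}^{-8}$, which is at most $2^{-1.05^K}$. Let
$$T_i^*=T_i^K\ \cup\ \big(T_i^K-\rho_*e(o^K_+)\big)\ \cup\ \big(T_i^K-\rho_*e(o^K_-)\big).$$
The non-base part of every type in $T_i^*$ has $\ell_1$ norm at most $1$.

### A.4 The Unperturbed Problem Is Solvable

The *base label* of a type is the label of its ancestor in round 0.

**Lemma A.3.** There is a decision map $X$ on $T^K_1\times T^K_2$ that satisfies (5) and is truthful for both bidders. Its block $(i,0)$ is the indicator vector of the base label of $t_i$ (zero for $\bot$), and its block $(i,1)$ is all ones. Its non-base part is truthful by itself. Moreover, $X$ remains truthful for $i$ if her two base blocks are swapped.

*Proof.* The stated base blocks are truthful at price zero, whether swapped or not. Let each copy $c_{i,\lambda}$ equal entry $(i,0,\lambda)$. No type has value for the copies or for the wires $o^0_s$.

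For a profile in $T^k_1\times T^k_2$, define $\mathrm{out}_k\in\{+,-,0\}$ as follows. If either type has a flag, use the sign of the earliest flag. This is unambiguous because only one bidder receives flags in each round. Otherwise use $s$ if the two types share a label of sign $s$, and $0$ if they share no signed label. Set $o^k_s=\mathbf 1[\mathrm{out}_k=s]$.

For $k\ge1$, let $ry$ be the grid vector of $t_A$. Set $z^k_{s,h}=1$ exactly when

(i) $\mathrm{out}_{k-1}=s$ at the parents, or

(ii) neither parent is flagged, $t_B$ is low or mid with an index $y'$ of sign $s$, and $\pi_h(y)=\pi_h(y')$.

Profiles of descendants inherit these wire values.

*The inequalities.* The only part of (5) that is not immediate is that $\mathrm{out}_k=s$ whenever more than six of the $z^k_{s,h}$ equal $1$. There are three cases.

- If (i) holds because of a flag, that flag remains the earliest.
- If (i) holds because the parents' labels agree, then $t_A$ is low, and its new flag has sign $s$.
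- Otherwise (ii) holds for seven hashes, so $y=y'$. Then $t_A$ is not a top type, as $b\alpha$ is not an index. If it is low, its new flag has sign $s$. If it is mid, its label agrees with that of $t_B$.

*Truthfulness of $z^k_{s,h}$.* Fix the rival's type, and apply Lemma A.2 with $\rho=\rho_A$ or $\rho_B$. For $A$, let $v$ consist of her flags from earlier rounds and, when $y'$ exists, the sign of $\pi_h(y)-\pi_h(y')$. For $B$, let $v$ consist of her earlier flags and her index, or $\bot$ for top types. These are elicitable, since earlier flags have size at least $b_{k-1}^{-8}\ge2K^4\max(\rho_A,\rho'_B)$.

Declare $v$ on if the parents' earliest flag has sign $s$, or if (ii) holds. The wire equals the indicator of being on, except possibly when the parents are unflagged and share a label of sign $s$. Suppose that in this case the bidder's value for the wire is negative. Then she is a low type with parameter $h$. Equality of the parents' labels implies that the rival has the same parameter and the same hash value, so (ii) holds. The conditions of Lemma A.2 are therefore met.

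*Truthfulness of $o^k_s$.* For a fixed rival, this wire is a function of the bidder's flags and her coded label. These are $\rho'_A$-elicitable for $A$ and $\rho'_B$-elicitable for $B$. Lemma A.2 applies, with "on" meaning $o^k_s=1$.

Add these $O(K^3)$ truthful maps for each bidder, and add $1/2$ to each position coordinate. The position entries stay in $[0,1]$, because each map contributes at most $K^{-4}$. Neither bidder has value for the other's position or base coordinates, so the combined decision is truthful for both. ∎

### A.5 The Perturbed Problem Is Not

**Lemma A.4.** Let $\lambda\in\Gamma_k$ have sign $s$. Under any valid rule on $T^k_1[\lambda]\times T^k_2[\lambda]$, the average over $\omega_1,\omega_2$ of $o^k_s$ at $(\tau^k_1(\omega_1,\lambda),\tau^k_2(\omega_2,\lambda))$ is at least $1-O((J+k)\eta)$.

*Proof.* By (V2), we may pass between $x^1$ and $x^2$ at a cost of $\eta$.

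For $k=0$, let $F_j=\tilde x^i_{(i,1,\lambda)}(q_i(j,\lambda))$. Then $F_J\ge1-\eta$ by (V4). Apply monotonicity to $q_i(j,\lambda)$ and $q_i(j-1,\lambda)$, using $x^i$ if $j$ is odd and $\tilde x^i$ if $j$ is even. In that map, entry $(i,j\bmod2,\lambda)$ always lies in $[1-\eta,1]$. So the entry for $\lambda$ in the other block drops by at most $2\eta$. By (V3), $F_{j-1}\ge F_j-4\eta$. At the terminals, both entries $(i,0,\lambda)$ are thus at least $1-O(J\eta)$, and (5) gives the claim.

For $k\ge1$, write $u$ for the label. We show that the round loses $O(\eta)$, in three steps.

*Comparing hashes.* Fix $\alpha$ and $h$, and let $y=b\alpha+u$. The low types with parameters $(y,h)$ form translates of the sets $T_i^{k-1}[\lambda_h(y)]$, and they lie in $T^k_i[u]$. The induction hypothesis therefore bounds $o_s^{k-1}$ at the translated terminals. By (5), it also bounds $z^k_{s,h}$ there.

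Move bidder $A$ from her translated terminal to $\mathrm{mid}_A(\omega_A,y)$. The displacement is $\rho_Ae(z^k_{s,h})$ plus a vector of $\ell_1$ norm at most $4b^{-8}$. Then move $B$ to $\mathrm{mid}_B(\omega_B,y)$. This displacement is $\rho_Be(z^k_{s,h})$ plus a vector of norm at most $b^{-10}$. By (1), the two moves lose at most $5/Q$. The resulting profile does not depend on $h$. Averaging over $h$ and using (5) transfers the bound to $o^k_s$, at a further loss of $6/L+\eta$.

*Forgetting the index.* Move $B$ to $\mathrm{top}_B(\omega_B,u)$. The displacement is $\rho'_Be(o^k_s)-C(y)$, so by (1) the loss is at most $1/Q$. The type of $B$ no longer depends on $\alpha$.

*Removing the offset.* Fix this type of $B$, and fix $\omega_A$. Let $U$ be the convex utility function of $A$. For real vectors $y$, put
$$v(y)=\tau_A(\omega_A,\bot)+C_A(u)+ry,\qquad F(y)=U(v(y))-U\big(v(y)-\rho'_Ae(o^k_s)\big).$$
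Then $0\le F\le\rho'_A$. By the subgradient inequality, $o^k_s\le F(b\alpha+u)/\rho'_A$ at the mid type, and $o^k_s\ge F(b\alpha)/\rho'_A$ at the top type.

Restrict $F$ to a line in coordinate direction $l$. There it is a difference of two convex functions with slopes in $[0,r]$. For such a function, the gap below its chord on $[ba,ba+b]$ is at most $b$ times the increase in slope on that interval. These gaps sum to at most $br$ over all $a$. Comparing with chords and telescoping gives
$$\sum_{a=0}^{b^5-1}F(ba+u_l)\le\sum_{a=0}^{b^5-1}F(ba)+\rho'_A+br.$$
Apply this in each of the seven directions, and note that $br/b^5=\rho'_A/Q$. On average over $\alpha$, moving from the mid type to the top type loses at most $7(b^{-5}+1/Q)$. This completes the round. ∎

**Lemma A.5.** There is no valid rule on $T^*_1\times T^*_2$.

*Proof.* Suppose there is one. For each sign $s$, choose a label of that sign, and apply Lemma A.4 to the translates $T_i^K-\rho_*e(o^K_s)$. Move each bidder in turn from her translated terminal to the untranslated type $\tau^K_i(\omega_i,\bot)$. Both radii are at most $\rho_*/Q$. So by (1), the average of $o^K_s$ at the resulting profiles is $1-O(1/K)$. These profiles are the same for both signs, which contradicts $o^K_++o^K_-\le1+\eta$. ∎

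## B Missing Proofs from Section 3: Proof of Theorem 3.1

### B.1 The Instance

For each decision coordinate $j$, create two *shared* items $j^1$ and $j^2$. Under a decision $x$, the *bundle* of bidder $i$ contains $x_j$ of item $j^i$ and $1-x_j$ of item $j^{3-i}$. The two bundles together are feasible. We regard $t\in T_i^*$ as a vector of values for the items $j^i$. In this appendix, $y$ denotes a bidder's allocation.

In terms of either bidder's bundle, each inequality of (5) can be written as $w\cdot y\ge1$, with $0\le w\le2$ and $\|w\|_1\le3$. The same is true of the *pair constraints* $y_{j^1}+y_{j^2}\ge1$. For bidder $i$, let $E$ be the set of shared items of her *rival's* base blocks, and define three sets of vectors.

- $\mathcal W$ contains all pair constraints, and the inequalities of (5) that do not involve her own base blocks. Every inequality of (5) is thus included for at least one bidder.
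- $\mathcal W'$ contains the pair constraints on $E$, and the constraints $x_{(3-i,0,\lambda)}\ge1$.
- $\mathcal V$ contains the indicator vectors of the sets $\{(3-i,0,\lambda)^l,(3-i,1,\lambda)^l\}$, for $\lambda\in\Gamma_0$ and $l\in\{1,2\}$. These sets partition $E$.

Bidder $i$ also has private items, worthless to her rival: two goods $g,g'$, and one *bonus* item for each member of $\mathcal W$, $\mathcal W'$ and $\mathcal V$. We use $g,g'$ for the corresponding basis vectors as well. Let $M$ be the total number of items, and put
$$\zeta=M^{-5},\quad\kappa=\zeta^2,\quad\nu=\zeta^3,\quad\sigma=\zeta^4,\quad\sigma'=2^{-J}\sigma,\quad\eta_0=K^{-3}\ge1/M.$$
Then $\|\sigma't\|_1\le2\sigma$ on $T_i^*$. Bidder $i$ has the following types.

- *Main types* $\hat t=2g+\sigma't$, for $t\in T_i^*$.
- *Anchors* $a_\lambda=g+\sigma't_\lambda$, where $t_\lambda\in T_i^K$ is a fixed descendant of $q_i(J-2,\lambda)$. There is one anchor for each $\lambda$ for which such a descendant exists. These are exactly the $\lambda$ for which $q_i(J,\lambda)$ has a descendant, and there is at least one.
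- The *mirror* $\mu=g'-\nu\mathbf 1_E$.
- *Guards* $2g-w$ for $w\in\mathcal W$, guards $2g'-w$ for $w\in\mathcal W'$, and guards $a_v=3g+3g'-v$ for $v\in\mathcal V$. Each guard also values its own bonus item at $10$.

Give weight $1$ to each anchor and to the mirror, and weight $\nu$ to each guard. The total weight $Z_i$ lies in $[1,M]$. Let $S(a)$ be the sum of the positive entries of $a$. Let $\Pi_i$ be the weighted sum of the values $S(a)$, minus $2\nu|\mathcal V|$.

Consider a truthful IR mechanism, and fix the rival's type, which we call the *context*. Let $y(\cdot)$ and $U(\cdot)$ be bidder $i$'s allocation and utility. Her *loss* $\ell_i$ is $\Pi_i$ minus the weighted sum of her payments. With $d=1-y_{g'}(\mu)$, expanding the definition gives
$$\begin{aligned}
\ell_i={}&\sum_{\text{anchors}}\big[S(a)-a\cdot y(a)+U(a)\big]+(1-2\nu|\mathcal V|)\,d+U(\mu)+\nu\sum_{\text{guards}}\big[S(a)-a\cdot y(a)\big]\\
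&+\nu\sum_{\text{guards from }\mathcal W,\mathcal W'}U(a)+\nu\sum_{v\in\mathcal V}\big[U(a_v)-2+v\cdot y(\mu)+2d\big].
\end{aligned}\tag{6}$$
We repeatedly use the inequality for imitating another type,
$$U(a)\ge U(a')+(a-a')\cdot y(a').\tag{7}$$
Taking $a=a_v$ and $a'=\mu$ shows that the last bracket in (6) is nonnegative. So every term of (6) is nonnegative.

### B.2 Every Truthful Mechanism Has a Loss

**Lemma B.1.** In every truthful IR mechanism, some bidder has loss at least $\nu\eta_0$ in a main context, or at least $\sigma\eta_0$ in the mirror context.

*Proof.* Suppose not. We construct a valid rule on $T_1^*\times T_2^*$, contradicting Lemma A.5.

Fix a bidder and a main or mirror context. By (6), we have $y_g(a_\lambda)\ge1-\eta_0$ and $d\le\eta_0$. Guards from $\mathcal W$ and $\mathcal W'$ have utility at most $\eta_0$, and $U(a_v)\le2-v\cdot y(\mu)+\eta_0$.

Comparing a main type with an anchor gives $U(\hat t)\ge1-O(\eta_0)$ by (7), and $y_g(\hat t)\ge1-O(\eta_0)$ by monotonicity. Now let the guards from $\mathcal W$ and $\mathcal V$ imitate $\hat t$, and let those from $\mathcal W'$ imitate $\mu$. Up to errors of $O(\eta_0)$, we obtain
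$$w\cdot y(\hat t)\ge1\ \ (w\in\mathcal W),\qquad w\cdot y(\mu)\ge1\ \ (w\in\mathcal W'),\qquad v\cdot y(\hat t)\ge v\cdot y(\mu)\ \ (v\in\mathcal V).\tag{8}$$

Let $x^i_j(t)$ be bidder $i$'s allocation of item $j^i$ at $(\hat t_1,\hat t_2)$. Let $\tilde x^i_j(t_i)$ be her allocation of that item when her rival is the mirror. Condition (V1) is immediate.

At a main profile, each bidder receives at least $1-O(\eta_0)$ from each pair of shared items. By feasibility, both allocations of shared items are then entrywise within $O(\eta_0)$ of the bundles of $x^1$. With (8), this gives (V2).

When bidder $i$ faces the mirror, the same argument shows that the two allocations agree with the bundles of $\tilde x^i$ on her base blocks, up to $O(\eta_0)$. Apply (8) to her rival, in context $\hat t_i$. The constraints in $\mathcal W'$ give $\tilde x^i_{(i,0,\lambda)}\ge1-O(\eta_0)$. The two members of $\mathcal V$ associated with $\lambda$ give opposite inequalities, so
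$$x^i_{(i,0,\lambda)}+x^i_{(i,1,\lambda)}=\tilde x^i_{(i,0,\lambda)}+\tilde x^i_{(i,1,\lambda)}\pm O(\eta_0).$$
Since also $x^i_{(i,1,\lambda)}\ge1-O(\eta_0)$, condition (V3) follows.

Finally, work in the mirror context, and let $e$ be the item $(i,1,\lambda)^i$. The anchor $a_\lambda$ values it at $\sigma/4$. The loss is below $\sigma\eta_0$, so (6) gives $y_e(a_\lambda)\ge1-4\eta_0$ and $y_g(a_\lambda)\ge1-\sigma\eta_0$. For $t$ as in (V4), the difference $\hat t-a_\lambda$ is $1$ on $g$ and $3\sigma/4$ on $e$, and has $\ell_1$ norm at most $2\sigma'$ elsewhere. Monotonicity gives $y_e(\hat t)\ge1-O(\eta_0)$, which is (V4). ∎

**The distribution and part (a).** Divide each loss in Lemma B.1 by its threshold. As the mechanism varies, the resulting vectors form a convex set that misses the open orthant in which all entries are below $1$. By separation, there is a probability distribution on the pairs (bidder, context) under which every truthful mechanism has expected normalized loss at least $1$. Let $\chi_i$ be a distribution on the main types of bidder $i$ that gives each at least the probability it has as a context.

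Under $D_i$, draw from $\chi_i$ with probability $\kappa$. Otherwise draw an anchor, mirror or guard in proportion to its weight. The mirror has probability at least $1/(2M)$, and $\sigma/(2M)\ge\kappa\nu$. Since all losses are nonnegative, every truthful mechanism satisfies
$$\mathbb E\,\ell_1+\mathbb E\,\ell_2\ge\kappa\nu\eta_0.$$

In any context, (6) and (7) give $U(\hat t)\ge1-\ell_i-4\sigma$. So a main type pays at most $1+\ell_i+6\sigma$. Put $V_0=\sum_i\big((1-\kappa)\Pi_i/Z_i+\kappa\big)$. Since $(1-\kappa)/Z_i-\kappa\ge1/(2M)$, the revenue of a truthful mechanism is at most
$$V:=V_0+12\kappa\sigma-\frac{\kappa\nu\eta_0}{2M}.$$
By Remark 2.2, this also covers mechanisms defined only on the support of $D$. This proves (a).

### B.3 An Almost Truthful Mechanism Has Almost No Loss

Fix default types $t_i^\circ\in T^K_i$. Assign to every type a *representative* in $T^K_i$. For a main type it is the underlying type before the perturbation. For $a_\lambda$ it is $t_\lambda$. For guards and the mirror it is $t_i^\circ$.

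Suppose the rival of bidder $i$ has representative $t'$. Let $Y(t)$ be the decision of Lemma A.3 at the types $t$ and $t'$, with bidder $i$'s base blocks swapped if the rival is the mirror. This map is truthful. Its base part gives utility $2^{J-2}$ to every $t_\lambda$, and the utilities from its non-base part differ by at most $2$. So we can choose prices $p(t)=O(2^J)$ for $Y$ under which every $t_\lambda$ has utility in $[0,2]$.

Offer bidder $i$ the following options, in addition to opting out.

1. For each $t\in T^K_i$: the good $g$ with her bundle of $Y(t)$, at price $1+\sigma'p(t)$.
2. The good $g'$ with her bundle on $E$ of the rival's *swapped* base blocks, at price $1-\nu|E|/2$. These blocks depend only on $t'$.
3. For each guard $a$: all items it values positively, at price $S(a)$ minus its best utility from options 1 and 2 or from opting out.

Options of the third kind cost at least $9$, and are worth at most $6$ to any other type. So each guard can optimally take its own option, and the mirror can optimally take option 2. Anchors and unperturbed main types can optimally take option 1 for their representatives. Assign perturbed main types their representatives' options as well. This violates truthfulness by at most $\sigma'\rho_*\le2^{-1.05^K}$. All payments and utilities are nonnegative.

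The mechanism is feasible. Two bidders using option 1 receive the two bundles of one decision. The mirror's option complements its rival's swapped bundle. Two mirrors use disjoint sets of items, and guards receive no shared items.

It remains to evaluate (6). The options in a given menu have three properties.

- Every option of the first kind satisfies $\mathcal W$, since swapping the bidder's own base blocks preserves those constraints.
- Option 2 satisfies $\mathcal W'$.
- For each $v\in\mathcal V$, the quantity $v\cdot y$ is the same for all options of the first two kinds.

Hence each guard contributes $O(\nu(\sigma+\nu M))$ to (6), each anchor contributes $O(\sigma')$, and $d=U(\mu)=0$. Main types pay $1-O(\sigma)$. For large $K$ we have $\sigma'\le\zeta^6$, so the revenue is at least $V_0-O(M^2\zeta^6)$. This exceeds $V$ by at least
$$\frac{\zeta^5}{2M^2}-O(M^2\zeta^6)\ \ge\ \zeta^6=M^{-30}.$$

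If several indexed types in the support are equal as vectors, let the mechanism draw the index from its conditional distribution given the bid. This preserves feasibility, IR, revenue and the incentive guarantee. Part (b) follows. ∎
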